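# DIRECTIONAL LOG-DENSITY ESTIMATION IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a log-density on the sphere $S^{p-1}$ can be estimated in polynomial time as $p\to\infty$. Suppose that the density lies within Kullback-Leibler divergence $\delta\le1$ of a spherical harmonic exponential family of fixed degree $m$ whose coefficient vector has norm at most $B$. Here $\delta$ and $B$ are known, and $B$ and the sample size $n$ grow at most polynomially in $p$. All rates hold up to a factor $p^C$, with $C$ depending only on $m$. Maximum likelihood gives loss $\delta+1/n$, and for $m\le2$ it does so in polynomial time. For $m\ge3$ we construct a polynomial-time estimator of the unnormalized density with loss
$$\min\{1,\;B^{\lceil 2m/3\rceil}(\delta+1/n)\}.$$
Under the SXDH assumption of cryptography, and for $B\ge p^{20}$, no polynomial-time estimator does better. The two bounds also match on nonparametric classes defined by approximation at several degrees, where the time restriction can change the exponent of $n$. The asymptotic variance of score matching has a strictly larger exponent of $B$.

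*AMS subject classifications.* Primary 62G07, 62H11; Secondary 62C20, 68Q17.
*Keywords.* Computational complexity, Kullback-Leibler divergence, minimax rates, score matching, spherical harmonics.

## 1. INTRODUCTION

Fitting the logarithm of a density by a finite expansion goes back to Neyman (1937). Crain (1974), Stone (1990) and Barron and Sheu (1991) developed the theory on an interval, and Beran (1979) introduced the corresponding families for directional data. Huh, Kim, Koo and Park (2004) showed that the maximum likelihood estimator (MLE) in a growing spherical harmonic family attains the minimax Kullback-Leibler (KL) rate over Sobolev classes on $S^{p-1}$. They split the loss into an approximation error and an estimation error.

Huh *et al.* name computation as the chief drawback of the method, and they consider it manageable. For fixed $p$ it is. But they also motivate their results by data on hyperspheres, where the likelihood contains a high-dimensional integral. How much of the accuracy of the MLE can then be had in polynomial time?

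The usual way around the integral is score matching (Hyvärinen, 2005), adapted to spheres by Mardia, Kent and Laha (2016). Koehler, Heckett and Risteski (2022) traced its inefficiency to multimodality. The closest work to ours is Pabbaraju *et al.* (2023), on exponentials of polynomials in $\mathbb R^p$. They bound the asymptotic variance of score matching by $(pB)^{\mathrm{poly}(m)}$, and they show that evaluating the likelihood is NP-hard in degree 7. Smedira *et al.* (2026) give finite-sample bounds for score matching. Other hardness results concern estimation from sufficient statistics alone (Montanari, 2015; Bresler, Gamarnik and Shah, 2014) or the generation of new observations (De, Diakonikolas and Servedio, 2012; Risteski and Vuong, 2026). These results do not say how well an arbitrary fast algorithm can estimate the density from the whole sample.

We answer this question for each fixed degree $m\ge3$, up to powers of $p$ that depend only on $m$. The restriction to polynomial time multiplies both the approximation error and the estimation error by $B^{\lceil2m/3\rceil}$. The upper bound is unconditional, and the lower bound uses a standard cryptographic assumption. There is no such loss for $m\le2$, the case of the von Mises-Fisher and Bingham models.

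The exponent comes from the geometry of the sphere. A concentrated density has modes of width about $B^{-1/2}$. To learn the relative height of two groups of modes from their frequencies, one must count the modes, and this can be hard. Otherwise one must rely on the shapes of the modes. A perturbation that is flat to order $\gamma$ at every mode changes these shapes by only $B^{-\gamma/2}$. Now any three points lie on a circle, along which the derivative of the perturbation has at most $2m$ zeros. This limits $\gamma$ to $\lceil2m/3\rceil$. With only two modes the perturbation can be flatter, which defeats score matching. But two modes can be counted, and our estimator exploits this.

Several ingredients are borrowed. The pair likelihood is the conditional noise-contrastive method of Ceylan and Gutmann (2018). The local metric is modelled on the treatment of nonnegative functions by Fefferman and Phong (1978). Gaussian jumps between modes appear in Tjelmeland and Hegstad (2001). The lower bound uses the proof system of Groth and Sahai (2008), and proofs in fixed correspondence with witnesses appear in Lepinski, Micali and shelat (2005). Encoding a formula in the modes follows Pabbaraju *et al.* (2023), and we reach degree three by a device of Nesterov (2003).

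Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds and combines them. Section 4 contains the proofs.

## 2. THE MODEL AND THE ESTIMATOR

Let $d\omega$ be the uniform probability measure on $S^{p-1}$. Let $\mathcal S_m$ be the span of the spherical harmonics of degrees $1,\dots,m$, and let $N=\dim\mathcal S_m$. With the constants, $\mathcal S_m$ gives all polynomials of degree at most $m$ on the sphere. By the addition formula such a polynomial satisfies
$$\|h\|_\infty\le\sqrt{N+1}\,\|h\|_2\le(p+1)^{m/2}\|h\|_2.\tag{2.1}$$
For $s\in\mathcal S_m$ put $f_s=e^s/\int e^s$, and let $D(f\|g)=\int f\log(f/g)$. Define
$$\mathcal F_m(B,\delta)=\{f:\ D(f\|f_s)\le\delta\text{ for some }s\in\mathcal S_m\text{ with }\|s\|_2\le B\}.$$
Thus $\delta$ bounds the approximation error, and $\delta=0$ gives the parametric model. Throughout,
$$\gamma=\gamma_m=\lceil2m/3\rceil .$$

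### 2.1. Polynomial-time estimation

A *polynomial-time estimator* is a randomized algorithm that runs in time polynomial in $p$, $n$ and $B$. It knows the class, and it receives an independent sample $X_1,\dots,X_n$ rounded to polynomially many binary digits. It returns a circuit that evaluates, at rounded arguments, the logarithm of a positive function $\phi$. The estimate is $\tilde f=\phi/\int\phi$. We require neither that $\tilde f$ belong to the exponential family nor that $\int\phi$ be computed.

The lower bound uses the symmetric external Diffie-Hellman (SXDH) assumption; see Groth and Sahai (2008). We use the following form.

**SXDH.** There is a polynomial-time algorithm that, given a security parameter $\lambda$ in unary, outputs a prime $q\ge2^\lambda$, groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of order $q$ with generators $g_1,g_2$ of the first two, and a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Group elements have unique encodings. Membership, the group operations and the map are computable in polynomial time. For $i=1,2$, no polynomial-size circuit family distinguishes $(g_i^a,g_i^r,g_i^{ar})$ from $(g_i^a,g_i^r,g_i^c)$ with nonnegligible advantage, where $a,r,c$ are independent and uniform in $\mathbb F_q$.

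### 2.2. Pair likelihood estimation

Apply a uniformly random rotation and put $d=p-1$. Use the stereographic coordinates
$$\omega(x)=\frac{(2x,\ |x|^2-1)}{1+|x|^2},\qquad x\in\mathbb R^d.$$
Then $d\omega$ is proportional to $J(x)dx$, where $J(x)=(1+|x|^2)^{-d}$. We write $h(x)$ for $h(\omega(x))$.

Given a positive transition density $Q$, draw $Y_i$ from $Q(X_i,\cdot)$, and let
$$\sigma_s(x,y)=\frac{e^{s(x)}J(x)Q(x,y)}{e^{s(x)}J(x)Q(x,y)+e^{s(y)}J(y)Q(y,x)}.$$
A *pair estimate* maximizes $\sum_i\log\sigma_s(X_i,Y_i)$, to within $1$, over $s\in\mathcal S_m$ with $\|s\|_2\le B$. This is a logistic regression on a Euclidean ball.

Put $b=p^mB$ and $R=p^{100}$. For a field $A(x)$ of positive definite matrices, let $Q_A(x,\cdot)$ be the normal density with mean $x$ and covariance $p^{-8}A(x)^{-1}$. Let $\epsilon=p^{C_1}B^\gamma/n$, where $C_1$ is the constant in (4.10). If $\epsilon>p^{-3}$, output $\phi=1$. Otherwise split the sample into four equal parts and use one part in each of the following steps.

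1. Compute the pair estimate $\tilde s$ for $Q_A$ with $A\equiv2RbI$. Let $\hat G(x)$ be $-\nabla^2\tilde s(x)+R\sqrt b\,I$, with any eigenvalue below $R\sqrt b/4$ raised to that value.
2. Let $\mathcal N_z$ be the normal density with mean $z+\hat G(z)^{-1}\nabla\tilde s(z)$ and covariance $\hat G(z)^{-1}$. Let $g$ be the average of $\mathcal N_z$ over the observations $z$.
3. Compute the pair estimate $\hat s$ for $Q(x,y)=\{Q_{\hat G}(x,y)+g(y)\}/2$.
4. Take $k=\lfloor1/(p\epsilon)\rfloor$ observations $Z_1,\dots,Z_k$. Let $\mathbf Y$ be the vector of orthonormal harmonics of degrees $0,\dots,m$, and put
$$\ell(x)=\mathbf Y(x)^t\Big\{b^{-2}I+\sum_{j=1}^k\mathbf Y(Z_j)\mathbf Y(Z_j)^t\Big\}^{-1}\mathbf Y(x).$$
Output $\log\phi(x)=\hat s(x)$ if $\ell(x)\le1$, and $\log\phi(x)=\hat s(Z_1)-p^3$ otherwise.

When $\delta>0$, the sample is first cut down to at most $1/(p\delta)$ observations, and $n$ above is the reduced size.

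## 3. ASYMPTOTIC RESULTS

Fix a maximal degree $m_0\ge3$. We let $p\to\infty$ with $1\le B\le p^a$ and $1\le n\le p^a$, where $a$ is fixed but arbitrary. The letters $c$ and $C$ denote positive constants that depend only on $m_0$, and in particular not on $a$. We write $u\lesssim v$ if $u\le p^Cv$ for all large $p$. "With high probability" means with probability tending to one, uniformly over the class in question.

We begin with the benchmark, which follows from standard likelihood theory.

**THEOREM 3.1.** *Let $1\le m\le m_0$ and $\delta\le1$. There is an estimator $\tilde f$, based on the MLE over $\|s\|_2\le B$, such that on $\mathcal F_m(B,\delta)$, with high probability,*
$$D(f\|\tilde f)\lesssim\delta+1/n.$$
*For $m\le2$ it is a polynomial-time estimator.*

**THEOREM 3.2.** *Let $3\le m\le m_0$ and $\delta\le1$. The estimator $\hat f$ of Section 2.2 runs in polynomial time, and on $\mathcal F_m(B,\delta)$, with high probability,*
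$$D(f\|\hat f)\lesssim\min\{1,\ B^{\gamma_m}(\delta+1/n)\}.$$

For the lower bound we allow a constraint at every degree. Let $\delta_3,\dots,\delta_{m_0}\in[0,\infty]$ with $\delta_{m_0}\le1$, and put
$$\mathcal F=\bigcap_{m=3}^{m_0}\mathcal F_m(B,\delta_m),\qquad r_n=\min\Big\{1,\ \min_{3\le m\le m_0}B^{\gamma_m}(\delta_m+1/n)\Big\}.$$

**THEOREM 3.3.** *Assume SXDH and $B\ge p^{20}$. There is a constant $C$ such that every polynomial-time estimator $\tilde f$ satisfies*
$$\lim_{p\to\infty}\ \sup_{f\in\mathcal F}P_f\big(D(f\|\tilde f)\ge p^{-C}r_n\big)=1.$$

Applying Theorem 3.2 at the best degree gives the following.

**COROLLARY 3.1.** *Assume SXDH and $B\ge p^{20}$. Up to a factor $p^C$, the optimal rate of polynomial-time estimation over $\mathcal F$ is $r_n$, and $\hat f$ attains it.*

Two cases show what this means. In the parametric model of degree $m\ge3$, the optimal polynomial-time rate is $\min(1,B^{\lceil2m/3\rceil}/n)$, against $1/n$ for the MLE. The gap persists at every polynomial sample size.

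For a nonparametric class, take $\delta_m=B^{-\nu m}$, so that $\nu$ measures smoothness. Let $m_0$ be a multiple of 3 and $n=\lceil B^{\nu m_0}\rceil$. Theorem 3.1 gives the rate $n^{-1}$. If $\nu\ge1$, the optimal polynomial-time rate is
$$n^{-1+2/(3\nu)}.$$
If $\nu\le2/3$, then $r_n=1$, so no polynomial sample size brings the worst-case loss of a fast estimator below $p^{-C}$.

We have not optimized the powers of $p$, so these comparisons are informative when $B$ is a large power of $p$. Some unproved assumption is needed in Theorem 3.3. Indeed, if $\mathrm P=\mathrm{NP}$, approximate counting (Stockmeyer, 1983) makes the estimator of Theorem 3.1 computable in polynomial time.

Finally we compare with score matching, in the classical limit $n\to\infty$ in which its efficiency is usually measured. Note that $2\lceil m/2\rceil>\gamma_m$ for all $m\ge3$. For cubic models the two exponents are 4 and 2.

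**THEOREM 3.4.** *Let $3\le m\le m_0$, $B\ge p^{20}$ and $f\propto\exp(B\omega_1^2)$. Let $f_{\rm sm}$ be the score matching estimate in the family of degree $m$. There is a constant $C$ such that*
$$\lim_{p\to\infty}\liminf_{n\to\infty}P_f\big(nD(f\|f_{\rm sm})\ge p^{-C}B^{2\lceil m/2\rceil}\big)=1.$$

## 4. PROOFS

We always take $p$ large. Then $\log n$ and $\log B$ are $O(\log p)$, and $e^{-cp}$ is smaller than any fixed power of $1/(nB)$. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

On any circle in the sphere, a polynomial of degree $m$ is a trigonometric polynomial of degree at most $m$, so Bernstein's inequality applies. With (2.1), this shows that if $\|s\|_2\le B$, then $s\ge\max s-1$ on a cap of radius $1/b$. The cap has measure at least $(Cb)^{-p}$, and hence
$$\max f_s\le e^{p^2}.\tag{4.1}$$

### 4.1. Proof of Theorem 3.1

The first lemma reduces both upper bounds to the parametric model.

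**LEMMA 4.1.** *Let $K\ge1$. Suppose that, for samples of any size $n'\le n$ from any $f_s$ with $\|s\|_2\le B$, a procedure returns with high probability a function having a multiple $\phi$ such that*
$$\phi\ge e^{-p^4}f_s,\qquad H^2(f_s,\phi)\lesssim\min(1,K/n').\tag{4.2}$$
*Then with $n'=\min\{n,\lfloor1/(p\delta)\rfloor\}$ its loss on $\mathcal F_m(B,\delta)$, $\delta\le1$, is $\lesssim\min\{1,K(\delta+1/n)\}$ with high probability.*

*Proof.* If $n'=0$, take $\phi=1$. Let $D(f\|f_s)\le\delta$. By Pinsker's inequality the laws of $n'$ observations from $f$ and from $f_s$ are within $p^{-1/2}$ in total variation. So (4.2) also holds with high probability under $f$.

Put $\Psi(u,v)=u\log(u/v)-u+v$, so that $\Psi(u,v)\ge(\sqrt u-\sqrt v)^2$. Where $f\le4f_s$, use
$$\Psi(f,\phi)\le C\{1+\log_+(f/\phi)\}(\sqrt f-\sqrt\phi)^2.$$
Where $f>4f_s$, use $\Psi(f,\phi)\le\Psi(f,f_s)+p^4f+\phi$ and $f\le4\Psi(f,f_s)$. In both cases
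$$\Psi(f,\phi)\le Cp^4\{\Psi(f,f_s)+(\sqrt{f_s}-\sqrt\phi)^2\}.$$
Now integrate, and note that $D(f\|\phi/\!\int\!\phi)\le\int\Psi(f,\phi)$. ∎

The second lemma is a simple form of a standard bound (Wong and Shen, 1995).

**LEMMA 4.2.** *Let $q_s$, $s\in\mathcal S_m$, $\|s\|_2\le B$, be densities with $|\log q_s-\log q_{s'}|\le2\|s-s'\|_\infty$. Suppose that $\hat s$ maximizes, to within 1, the log-likelihood of $n$ observations from $q_s$. Then $H^2(q_s,q_{\hat s})\lesssim1/n$ with high probability.*

*Proof.* Take a net of mesh $1/n$ in the supremum norm, of cardinality $e^{O(N\log p)}$. The net point nearest to $\hat s$ has likelihood ratio at least $e^{-3}$ against $s$. For a fixed $s'$, Markov's inequality for the square root of the ratio bounds the probability of this by $e^{3/2}\exp\{-nH^2(q_s,q_{s'})/2\}$. A union bound completes the proof. ∎

Apply Lemma 4.2 with $q_s=f_s$. By (4.1), the function $\phi=f_{\hat s}+1/n$ satisfies (4.2) with $K=1$. This proves the bound in Theorem 3.1.

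For $m\le2$, write $s=\omega^tA\omega+v^t\omega$. The exponential series gives $\int e^s$ to $l$ digits after $O(b+l)$ terms. The integrals $\int(\omega^tA\omega)^i(v^t\omega)^j$ are explicit multiples of the corresponding Gaussian moments. These are read off from the Taylor coefficients in $(\alpha,\beta)$ of
$$\det(I-2\alpha A)^{-1/2}\exp\{\beta^2v^t(I-2\alpha A)^{-1}v/2\}.$$
So the concave log-likelihood can be evaluated, and then maximized over the ball, in polynomial time. ∎

### 4.2. Proof of Theorem 3.2

By Lemma 4.1 it suffices to prove (4.2) with $K=B^\gamma$ for a sample from $f_s$. If $\epsilon>p^{-3}$, then $\phi=1$ satisfies it by (4.1). So assume $\epsilon\le p^{-3}$.

Let $\pi(x)$ be the Lebesgue density of an observation in the stereographic coordinates, and let $\pi(E)$ be the probability of a set $E$. Put
$$U=\max s-s\ge0,\qquad L=p^3,\qquad r=b^{-1/4},\qquad\mathcal G_0=\{x:|x|\le2,\ U(x)\le L\}.$$
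The set $|x|>2$ is the cap $\omega_p>3/5$, whose expected probability under the random rotation is at most $e^{-9p/50}$. With (4.1), this gives $\pi(\mathcal G_0^c)\le e^{-cp}$ with high probability.

Let $D^jh(x)$ be the $j$th derivative, regarded as a symmetric multilinear form. By polarization, a bound on its diagonal extends to all arguments at the cost of a constant. Lines in $\mathbb R^d$ correspond to circles on the sphere, and the angle along the circle has bounded derivatives of each order. So Bernstein's inequality and (2.1) give
$$\sup_x\|D^jh(x)\|\le b\qquad(0\le j\le4,\ h\in\mathcal S_m,\ \|h\|_2\le2B).\tag{4.3}$$

**The pair likelihood.** Put $\rho_h(x,y)=\min\{1,|h(x)-h(y)|\}$, which satisfies the triangle inequality, and define
$$\mathcal D_Q(h)=\iint\min\{\pi(x)Q(x,y),\ \pi(y)Q(y,x)\}\,\rho_h(x,y)^2\,dx\,dy.$$

**LEMMA 4.3.** *The error $h$ of a pair estimate satisfies $\mathcal D_Q(h)\lesssim1/n$ with high probability, uniformly in $Q$.*

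*Proof.* The functions
$$q_{s'}(x,y)=\{\pi(x)Q(x,y)+\pi(y)Q(y,x)\}\,\sigma_{s'}(x,y)$$
are densities, because $\sigma_{s'}(x,y)+\sigma_{s'}(y,x)=1$. The pairs $(X_i,Y_i)$ have density $q_s$, and Lemma 4.2 applies. Shifting the log-odds of a Bernoulli($\theta$) law by $t$ moves it a squared Hellinger distance of at least $c\min(\theta,1-\theta)\min(1,t^2)$. Hence $H^2(q_s,q_{s+h})\ge c\,\mathcal D_Q(h)$. ∎

**Local geometry.** Define
$$G(x)=\nabla^2U(x)+R\sqrt b\,I,\qquad\|v\|_x^2=v^tG(x)v.$$
For matrices, $A'=(1\pm\eta)A$ means $(1-\eta)A\preceq A'\preceq(1+\eta)A$.

**LEMMA 4.4.** *Let $x\in\mathcal G_0$.*

(a) *We have $\frac12R\sqrt b\,I\preceq G(x)\preceq2RbI$ and $-G(x)\preceq\nabla^2U(x)\preceq G(x)$.*

(b) *If $\|v\|_x=1$, then $|DU(x)v|\le CL$, $|D^3U(x)[v^3]|\le C/R$, and $|D^4U(y)[v^4]|\le4/R^2$ for all $y$.*

(c) *If $y\in\mathcal G_0$ and $v=y-x$, then $|v^t\nabla^2U(x)v|\le C(L+b|v|^4)$.*

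*Proof.* Since $U\ge0$, Taylor's formula gives
$$0\le U(x+v)+U(x-v)\le2L+v^t\nabla^2U(x)v+b|v|^4/12.$$
Taking $|v|^4=L/b$ shows that $\nabla^2U(x)\succeq-3\sqrt{Lb}\,I$. With (4.3), this gives (a).

If $\|v\|_x=1$, then $b|v|^4\le4/R^2$ by (a), which bounds the fourth derivative. Put $U_j=D^jU(x)[v^j]$. Since $U(x\pm tv)\ge0$,
$$|tU_1+t^3U_3/6|\le L+t^2/2+t^4/R^2.$$
Taking $t=R$ and $t=2R$ gives $|U_3|\le C/R$. Then $t=1$ gives $|U_1|\le CL$.

For (c), put $K=L+b|v|^4$. The cubic Taylor polynomial of $t\mapsto U(x+tv)$ is at least $-CK$ on $[-1,2]$, and at most $CK$ at $0$ and at $1$. A cubic that is nonnegative on $[-1,2]$ and vanishes at $0$ and $1$ has two double zeros, so it is zero. By compactness, the coefficients of a cubic that is nonnegative there are bounded by a constant times the sum of its values at $0$ and $1$. Apply this after adding $CK$. ∎

For $h\in\mathcal S_m$, the function
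$$h_x(v)=(1+|x+v|^2)^m\{h(x+v)-h(x)\}$$
is a polynomial in $v$ of degree at most $2m$. For $A\succeq I$, put $\|v\|_A^2=v^tAv$ and
$$w_A(h,x)=\sup\{|h_x(v)|:\|v\|_A\le1\}.$$
Chebyshev's growth bound and Markov's inequality for polynomials along lines, with Leibniz's rule, show that if $\|y-x\|_A\le R$, then
$$|h(y)-h(x)|\lesssim w_A(h,x),\qquad|D^jh(y)[v^j]|\lesssim w_A(h,x)\|v\|_A^j\quad(1\le j\le m).\tag{4.4}$$

**LEMMA 4.5.** *Let $x\in\mathcal G_0$, $A(x)\succeq G(x)/2$ and $T=\{y:\|y-x\|_{A(x)}\le p^{-4}\sqrt d\}$. Suppose that $A(y)=(1\pm1/p)A(x)$ on $T$. Then*
$$\pi(x)\min\{1,w_{A(x)}(h,x)^2\}\lesssim\int\min\{\pi(x)Q_A(x,y),\pi(y)Q_A(y,x)\}\,\rho_h(x,y)^2\,dy.$$

*Proof.* On $T$ we have $\pi(y)\ge c\pi(x)$, by Lemma 4.4 and because $|y-x|\le p^{-3}$. We also have $Q_A(y,x)\ge cQ_A(x,y)$. By Stirling's formula, $Q_A(x,y)\ge c/(\sqrt p\,\mathrm{vol}\,T)$.

The uniform law on the unit ball of $\mathbb R^d$ is a projection of the uniform law on $S^{d+1}$. So (2.1), applied in degree $2m$, shows that $\sup_T|h_x(y-x)|^2$ is $\lesssim$ its mean over $T$. Since $1\le1+|y|^2\le10$ on $T$, the same holds for $|h(y)-h(x)|^2$.

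Let $w'=\sup_T|h(y)-h(x)|$. On $T$,
$$\rho_h(x,y)^2\ge|h(y)-h(x)|^2\min(1,w'^{-2}),$$
so $\min(1,w'^2)$ is $\lesssim$ the mean of $\rho_h^2$ over $T$. Finally, $w_{A(x)}(h,x)\lesssim w'$ by Chebyshev's growth bound. ∎

**The three-point inequality.** The exponent enters through the next lemma.

**LEMMA 4.6.** *Let $T$ be a real trigonometric polynomial of degree at most $m$. Let $\theta_1,\theta_2,\theta_3$ be distinct points of the circle, and let $\alpha_i$ be the distance from $\theta_i$ to the nearer of the other two. Suppose that*
$$\lambda\alpha_i^2\ge1,\qquad|T^{(j)}(\theta_i)|\le(\lambda\alpha_i)^j\qquad(1\le j\le\gamma,\ 1\le i\le3).$$
*Then $|T(\theta_i)-T(\theta_l)|\le C\lambda^\gamma$ for all $i,l$.*

*Proof.* Cut the circle at the largest gap. After relabelling and reflecting, we may assume that $0=\theta_1<\theta_2<\theta_3=\Delta\le4\pi/3$ and $\theta_2\le\Delta/2$. Then $\alpha_1=\alpha_2=\theta_2$ and $\Delta/2\le\alpha_3\le\Delta$.

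Put $F=T'$. List each $\theta_i$ exactly $\gamma$ times, and let $F_k$, $0\le k<3\gamma$, be the divided difference of $F$ at the first $k+1$ nodes. We claim that
$$\|F\|_\infty\le C\max_k|F_k|.\tag{4.5}$$
Divided differences are continuous in the nodes, even when nodes coalesce. By compactness it is enough to show, for all $0=\theta_1\le\theta_2\le\theta_3\le4\pi/3$, that $F=0$ when every $F_k$ vanishes. In that case $F$ has $3\gamma\ge2m$ zeros, counted with multiplicity. If $3\gamma>2m$, then $F=0$. If $3\gamma=2m$, then $\gamma$ is even. A nonzero $F$ then has no further zeros and never changes sign, which is impossible for the derivative of a periodic function. This proves (4.5).

Suppose that $\theta_i$ occurs $a_i\le\gamma$ times among the first $k+1$ nodes. Then
$$F_k=\sum_{i:a_i>0}\frac1{(a_i-1)!}\,\frac{d^{a_i-1}}{d\theta^{a_i-1}}\Big\{F(\theta)\prod_{l\ne i}(\theta-\theta_l)^{-a_l}\Big\}\Big|_{\theta=\theta_i}.$$
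Each derivative of the product costs a factor of at most $C/\alpha_i\le C\lambda\alpha_i$. So the $i$th term is at most
$$C(\lambda\alpha_i)^{a_i}\prod_{l\ne i}|\theta_i-\theta_l|^{-a_l}.$$
Multiply by $\Delta^{k+1}=\Delta^{a_1+a_2+a_3}$. The first term becomes at most
$$C(\lambda\alpha_1\Delta)^{a_1}(\Delta/\alpha_1)^{a_2}\le C(\lambda\Delta^2)^\gamma,$$
since both bases are at least one. The second term is bounded in the same way. The third becomes at most $C(\lambda\Delta^2)^{a_3}\le C(\lambda\Delta^2)^\gamma$. Thus $|F_k|\Delta^{k+1}\le C\lambda^\gamma$.

By Newton's interpolation formula, Bernstein's inequality and (4.5),
$$\Delta\sup_{[0,\Delta]}|F|\le\sum_k|F_k|\Delta^{k+1}+C\|F\|_\infty\Delta^{3\gamma+1}\le C\lambda^\gamma.$$
Integrating $F$ gives the result. ∎

Call $x\in\mathcal G_0$ *steep* if $G(x)\succeq R^{5/4}\sqrt b\,I$, and *flat* otherwise. For a given $h\in\mathcal S_m$, write $w(x)=w_{G(x)}(h,x)$.

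**LEMMA 4.7.** *There is a number $1\le\Theta\lesssim B^{\gamma/2}$ such that the following hold for all $h\in\mathcal S_m$ and all points of $\mathcal G_0$.*

(i) *If $x_1,x_2,x_3$ are pairwise at least $r$ apart, then $|h(x_1)-h(x_2)|\le\Theta\max_iw(x_i)$.*

(ii) *If $|x_1-x_2|<r$, or if $x_1$ is flat, then $|h(x_1)-h(x_2)|\le\Theta\max\{w(x_1),w(x_2)\}$.*

*Proof.* We first prove a general statement. Take three points with $|x_i|\le3$, pairwise at least $r$ apart, and let $x_i^*$ be a nearest neighbour of $x_i$ among them. Suppose that there are Euclidean norms $\|\cdot\|_i$ and a number $W$ with
$$\|v\|_i\lesssim\sqrt b\,|v|,\qquad\|x_i^*-x_i\|_i\lesssim\sqrt b\,|x_i^*-x_i|^2,\qquad|D^jh(x_i)[v^j]|\lesssim W\|v\|_i^j\quad(1\le j\le\gamma).\tag{4.6}$$
We show that $|h(x_1)-h(x_2)|\lesssim b^{\gamma/2}W$.

Parametrize the circle on the sphere through the three points by its angle $\theta$. Let $u(\theta)$ be its stereographic image, with $u(\theta_i)=x_i$. For $|\theta-\theta_i|\le1/10$, each derivative of $u$ is bounded by a constant. On $|x|\le3$, chordal and stereographic distances are comparable. So the angle $\alpha_i'$ between $x_i$ and $x_i^*$ is comparable with the $\alpha_i$ of Lemma 4.6, and $\alpha_i\ge c|x_i^*-x_i|\ge cr$.

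If $\alpha_i'\le1/10$, then $\pm\alpha_i'u'(\theta_i)=x_i^*-x_i+O(\alpha_i^2)$, and (4.6) gives $\|u'(\theta_i)\|_i\lesssim\sqrt b\,\alpha_i$. If $\alpha_i'>1/10$, the same bound is immediate. For $j\ge2$, since $\alpha_i\ge cb^{-1/4}$,
$$\|u^{(j)}(\theta_i)\|_i\lesssim\sqrt b\lesssim(\sqrt b\,\alpha_i)^j.$$
By the chain rule, $T=h\circ u$ satisfies $|T^{(j)}(\theta_i)|\lesssim W(\sqrt b\,\alpha_i)^j$ for $1\le j\le\gamma$. Lemma 4.6 with $\lambda=C\sqrt b$ proves the general statement.

For (i), take $\|\cdot\|_i=\|\cdot\|_{x_i}$. By Lemma 4.4(c), points $x,y\in\mathcal G_0$ at least $r$ apart satisfy $\|y-x\|_x^2\le CRb|y-x|^4$. With Lemma 4.4(a) and (4.4), this gives (4.6).

For (ii), suppose first that $|x_1-x_2|<r$. Then $\|x_2-x_1\|_{x_1}^2\le CL+R$ by Lemma 4.4(c), and (4.4) applies. Otherwise $x_1$ is flat. Choose $v$ with
$$|v|=r,\qquad\|v\|_{x_1}\le R^{5/8},\qquad v^t(x_1-x_2)\ge0.$$
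Put $x_3=x_1+v$, and use the norm $\|\cdot\|_{x_1}$ at $x_3$. We may take $x_1^*=x_3$ and $x_2^*=x_3^*=x_1$. Then (4.6) holds with $W=\max\{w(x_1),w(x_2)\}$, where (4.4) supplies the derivative bound at $x_3$. ∎

**The pilot estimate.** Let $h_1=\tilde s-s$, and define the compact set
$$\mathcal G=\{x\in\mathcal G_0:\ \|D^jh_1(x)\|\le b^{j/4},\ j=1,2,3\}.$$
For $A=2RbI$, (4.4) shows that $b^{-3/4}\lesssim w_A(h_1,x)$ on $\mathcal G_0\setminus\mathcal G$. By Lemmas 4.3 and 4.5, with high probability,
$$\pi(\mathcal G^c)\lesssim B^{3/2}/n\le B^\gamma/n.$$
We may take $C_1$ so large that $\pi(\mathcal G^c)\le1/4$.

Let $x\in\mathcal G$ and $\|y-x\|_x\le p^4$. Then $|y-x|\le r$, so (4.3) gives $\|D^jh_1(y)\|\le Cb^{j/4}$ for $j=1,2$. With Lemma 4.4(a) and (b), this yields
$$\hat G(y)=(1\pm R^{-1/2})G(x),\qquad|Dh_1(y)v|\le CR^{-1/2}\|v\|_x.\tag{4.7}$$

**The jump proposal.**

**LEMMA 4.8.** *With high probability the following holds for every steep $z\in\mathcal G$. If the set $W=\{x\in\mathcal G:|x-z|<r\}$ has $\pi(W)\ge p^3/n$, then $g\ge\pi/3$ on $W$.*

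*Proof.* Let $E=\{y:\|y-z\|_z\le p^4\}$. Steepness gives $\nabla^2U(z)=(1\pm R^{-1/4})G(z)$. So $W\subset E$ by Lemma 4.4(c).

Let $\Gamma$ be the normal density with mean $z-G(z)^{-1}\nabla U(z)$ and covariance $G(z)^{-1}$. By Lemma 4.4(b), its mean is within $CL$ of $z$ in the norm $\|\cdot\|_z$, so $\Gamma(E)\to1$. For $z+v\in E$ the same lemma gives
$$U(z+v)=U(z)+DU(z)v+\tfrac12\|v\|_z^2+O(p^8R^{-1/4}).$$
Also $J$ is constant on $E$ up to a factor $1+o(1)$. Hence $\pi=(1+o(1))\pi(E)\Gamma$ on $E$.

For $y\in E$, Taylor's formula gives $\nabla U(y)=\nabla U(z)+G(z)(y-z)$ up to an error of dual norm $O(p^4R^{-1/4})$. With (4.7), the mean of $\mathcal N_y$ is therefore within $O(p^4R^{-1/4})$ of that of $\Gamma$ in the norm $\|\cdot\|_z$. Their precision matrices agree to a factor $1\pm R^{-1/2}$. So $\mathcal N_y=(1+o(1))\Gamma$ on $E$.

Ellipsoids form a Vapnik-Chervonenkis class of dimension $O(p^2)$. By the relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Section 5), with high probability every ellipsoid of probability at least $p^3/n$ receives at least half its expected share of the observations in Step 2. Then $g\ge(1/2-o(1))\pi(E)\Gamma\ge\pi/3$ on $E$. ∎

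**The error of $\hat s$.** From now on let $h=\hat s-s$, $\rho=\rho_h$, $\bar w=\min(1,w)$ and $\Omega=\{g\ge\pi/3\}$. The transition density in Step 3 is at least $Q_{\hat G}/2$ and at least $g/2$. By (4.7), Lemma 4.5 applies to $A=\hat G$ at each point of $\mathcal G$. So Lemma 4.3 gives, with high probability,
$$\eta:=\Theta^2\int_{\mathcal G}\bar w^2\pi\lesssim\frac{B^\gamma}n,\qquad\iint_{\Omega\times\Omega}\rho(x,y)^2\pi(x)\pi(y)\,dx\,dy\lesssim\frac1n.\tag{4.8}$$

Let $z_1$ minimize $w$ on $\mathcal G$, and let $W_1=\{x\in\mathcal G:|x-z_1|<r\}$. If $W_1=\mathcal G$, then (4.10) below follows at once from Lemma 4.7(ii). Otherwise let $z_2$ minimize $w$ on $\mathcal G\setminus W_1$, and put
$$W_2=\{x\in\mathcal G\setminus W_1:|x-z_2|<r\},\qquad W_0=\mathcal G\setminus(W_1\cup W_2).$$
By Lemma 4.7 and the choice of $z_1$ and $z_2$,
$$\rho(x,z_i)\le\Theta\bar w(x)\qquad(x\in W_i\cup W_0,\ i=1,2).\tag{4.9}$$
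Write $\pi_i=\pi(W_i)$ and $\Delta=\rho(z_1,z_2)$. Then
$$\min_{i=1,2}\int_{\mathcal G}\rho(x,z_i)^2\pi(x)\,dx\le2\eta+2\min(\pi_1,\pi_2)\Delta^2.$$
We bound the last term in four cases.

1. If $\min(\pi_1,\pi_2)<p^3/n$, it is at most $2p^3/n$.
2. If $z_1$ or $z_2$ is flat, then $\Delta\le\Theta\bar w(z_2)$ by Lemma 4.7(ii). Hence $\pi_2\Delta^2\le\eta$.
3. If $\pi_0\ge1/4$, then $\Delta\le2\Theta\bar w$ on $W_0$ by (4.9). Hence $\Delta^2\le16\eta$.
4. Otherwise $\max(\pi_1,\pi_2)\ge1/4$, and $W_1\cup W_2\subset\Omega$ by Lemma 4.8. Integrate
$$\Delta^2\le3\{\rho(z_1,x)^2+\rho(x,y)^2+\rho(y,z_2)^2\}$$
over $W_1\times W_2$. By (4.8) and (4.9), $\pi_1\pi_2\Delta^2\lesssim B^\gamma/n$.

Add the contribution of $\mathcal G^c$. We find a constant $C_1$ such that, with high probability, some number $c_0$ with $|c_0|\le b$ satisfies
$$\int f_s\min\{1,(h-c_0)^2\}\,d\omega\le p^{C_1}B^\gamma/n=\epsilon.\tag{4.10}$$

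**Trimming.** By (4.10) and Markov's inequality, $\sum_{j\le k}\{h(Z_j)-c_0\}^2<1$ with probability at least $1-1/p$. Since $\|h-c_0\|_2\le2b$, the Cauchy-Schwarz inequality then gives
$$\{h(x)-c_0\}^2\le5\ell(x)\qquad\text{for all }x.$$
For a new observation $X$, the quantity $\ell(X)/\{1+\ell(X)\}$ is its leverage among $k+1$ exchangeable points. These leverages sum to at most $N+1$. So the expected probability of $\{\ell>1/2\}$ is at most $3(N+1)/(k+1)$, and this probability is $\lesssim\epsilon$ with high probability.

Divide the output by $e^{c_0}\int e^s$. Where $\ell\le1$ we now have $\phi=f_se^{h-c_0}$, with $|h-c_0|\le\sqrt5$. Elsewhere $\phi$ is the constant $f_s(Z_1)e^{h(Z_1)-c_0-p^3}$. With high probability $e^{-p}\le f_s(Z_1)\le e^{p^2}$, so this constant lies between $e^{-2p^3}$ and $e^{-p}$. By (4.1) and (4.10), $\phi\ge e^{-p^4}f_s$ and $H^2(f_s,\phi)\lesssim\epsilon$. This is (4.2).

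**Running time.** The algorithm uses Gaussian sampling, linear algebra and two concave maximizations over a ball. Outside an event of exponentially small probability, all points involved have polynomial size, and all log-densities involved have polynomial Lipschitz constants. So computing to polynomially many digits changes the objective functions by exponentially small amounts, which the tolerance in Lemma 4.2 absorbs. The test $\ell(x)\le1$ may be decided either way when $1/2\le\ell(x)\le2$, at the cost of a constant. ∎

### 4.3. Proof of Theorem 3.3

We first construct formulas whose number of solutions is hidden, even from someone who sees random solutions. We then turn the solutions into the modes of a density, in such a way that an accurate estimate reveals their number. Put $k=\lfloor\sqrt p\rfloor$.

**LEMMA 4.9.** *Assume SXDH, and let $\kappa=O(\log p)$. For each integer $1\le M\le2^\kappa$ there is a random pair $(\mathsf F,\Lambda)$ with the following properties.*

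(a) *$\mathsf F$ is a 3-CNF formula with $k$ variables, $O(k)$ clauses and exactly $M\Lambda$ solutions.*

(b) *The pair, together with any polynomial number of independent uniform solutions, is indistinguishable by polynomial-size circuits from a random object whose law does not depend on $M$.*

*Proof.* Generate the groups with $\lambda$ a sufficiently small power of $p$. Vectors in $\mathbb F_q^2$ will be given only through their coordinatewise exponentials, in $\mathbb G_1$ for unprimed vectors and in $\mathbb G_2$ for primed ones. With independent uniform scalars $\alpha,\beta,\alpha',\beta',r_*$, publish
$$a=(1,\alpha)^t,\quad u=\beta a+(0,1)^t,\quad a'=(1,\alpha')^t,\quad u'=\beta'a'+(0,1)^t,\quad c_*=(M-1)u+r_*a.$$
Consider vectors $c_i,c_i'$, $0\le i<2\kappa$, and the $4\kappa+1$ matrices
$$c_iu'^t-uc_i'^t,\qquad(c_i-u)c_i'^t,\qquad\Big(\sum_i2^{\,i\bmod\kappa}c_i-c_*\Big)u'^t.$$
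A *certificate* consists of the $c_i$ and $c_i'$ together with, for each of these matrices $E$, a pair $(\zeta,\zeta')$ such that $E=a\zeta'^t+\zeta a'^t$. The bilinear map allows certificates to be checked in polynomial time.

Write $c_i=x_iu+r_ia$ and $c_i'=y_iu'+r_i'a'$. A matrix $E$ has such a representation exactly when its coefficient of $uu'^t$ vanishes, and then it has exactly $q$ of them. The conditions are therefore
$$x_i=y_i\in\{0,1\},\qquad\sum_i2^{\,i\bmod\kappa}x_i=M-1.$$
Since $q>2^{\kappa+1}$, they describe the $M$ ways of writing $M-1$ as an ordered sum of two nonnegative integers. So there are $M\Lambda$ certificates, where $\Lambda=q^{8\kappa+1}$.

Someone who knows $M$ and $r_*$ can draw a uniform certificate using only the published group elements. First choose $x=y$ uniformly among the $M$ solutions, and choose the $r_i,r_i'$ uniformly. Formal expansion writes each $E$ as $e_1ua'^t+e_2au'^t+e_3aa'^t$ with known coefficients. Then take
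$$\zeta=e_1u-\tau a,\qquad\zeta'=e_2u'+(e_3+\tau)a',$$
with a fresh uniform $\tau$.

By SXDH, replacing $u$ by $\beta a$ and $u'$ by $\beta'a'$ in this experiment is undetectable. After the replacement, $c_*$ and all the $c_i$ are independent and uniform on the line spanned by $a$. The $c_i'$ are independent and uniform on the line spanned by $a'$. Given these, each $(\zeta,\zeta')$ is uniform on the line of solutions of its equation. This law does not involve $M$.

Finally, turn the checking circuit into a 3-CNF formula with one variable per wire. Each certificate extends to exactly one solution. For $\lambda$ small enough there are at most $k$ variables, and we pad with variables whose values are forced. ∎

**A cubic with many modes.** Write $\omega=(t,x,y,z)$, where $t\in\mathbb R$, $x\in\mathbb R^k$, $y=(y_{ij})_{i<j\le k}$, and $z$ holds the remaining coordinates. Let
$$\Phi(\omega)=t^3+\frac{3\sqrt3}2\sqrt{\frac{2k}{k-1}}\ \sum_{i<j}y_{ij}x_ix_j.$$
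Let $\omega_*$ be the pole $t=1$. For $\sigma\in\{\pm1\}^k$, let $\omega_\sigma$ be the point with $t=0$, $z=0$ and
$$x_i=\sigma_i\sqrt{\frac2{3k}},\qquad y_{ij}=\sigma_i\sigma_j\sqrt{\frac2{3k(k-1)}}.$$
Call these $2^k+1$ points *centres*.

**LEMMA 4.10.** *We have $|\Phi|\le1$ on the sphere and $\Phi=1$ at the centres. The squared distance from $\omega$ to the nearest centre is at most $Ck\{1-\Phi(\omega)\}$.*

*Proof.* Put $\varrho^2=|x|^2+|y|^2$ and $\xi=x/|x|$. Then $\Phi=t^3+\varrho^3a_1a_2a_3$, where
$$a_1=\frac{3\sqrt3}2\frac{|y||x|^2}{\varrho^3}\in[0,1],\qquad a_2=\Big\{1-\frac k{k-1}\sum_i(\xi_i^2-1/k)^2\Big\}^{1/2}\in[0,1],$$
and $a_3$ is the cosine of the angle between $y$ and $(x_ix_j)_{i<j}$. The first assertions follow, and
$$\eta:=1-\Phi=|z|^2+t^2(1-t)+\varrho^2(1-\varrho a_1a_2a_3).$$
We may assume $\eta<1/6$. Then $t^2\ge1/3$ or $\varrho^2\ge1/3$. In the first case, $|\omega-\omega_*|^2=2(1-t)\le6\eta$.

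In the second case, each of $\varrho,a_1,a_2,a_3$ is at least $1-3\eta$. So $t^2+|z|^2\le6\eta$. As a function of the angle $\arctan(|y|/|x|)$, $a_1$ has a unique and nondegenerate maximum, so $|x|^2=2/3+O(\sqrt\eta)$. Also
$$\sum_i(|\xi_i|-k^{-1/2})^2\le k\sum_i(\xi_i^2-1/k)^2\le6k\eta.$$
Finally, the direction of $y$ is within $O(\sqrt\eta)$ of that of $(\xi_i\xi_j)_{i<j}$. The latter vector is Lipschitz in $\xi$ and has norm at least $c$. Take $\sigma_i=\operatorname{sgn}x_i$. ∎

**The hypotheses.** Let $M_0=\lceil p^{C_2}r_n^{-1/2}\rceil$, with $C_2\ge1$ a large constant, and put $\varepsilon=1/M_0$. For $0\le j<p$ let
$$M_j=M_0+j,\qquad\theta_j=\log(M_j/M_0).$$
The $\theta_j$ lie in $[0,p\varepsilon]$ and are at least $\varepsilon/2$ apart. Under hypothesis $j$, draw $(\mathsf F,\Lambda)$ from Lemma 4.9 with $M=M_j$, using the same $\kappa$ for all $j$.

The number of clauses violated by $\sigma$ is a multilinear cubic in $\sigma$. Substituting $x_i\sqrt{3k/2}$ for $\sigma_i$ gives a cubic $\Pi(\omega)$ with $\|\Pi\|_\infty\le p^2$. Define
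$$s_0=B\Phi/2-p\Pi+\theta_*t^2,$$
where $\theta_*$ is chosen below and satisfies $|\theta_*|\le p^3$.

Surround each centre by a cap of radius $r_0=p^3B^{-1/2}$. The caps are disjoint. On each cap use the orthogonal projection onto the tangent plane as coordinates. The Hessian $\mathsf H$ of $-\Phi$ at the centre satisfies $(c/k)I\preceq\mathsf H\preceq CI$, by Lemma 4.10 and Bernstein's inequality. Because $B\ge p^{20}$, both $Br_0^3$ and $p^3r_0$ tend to zero. Hence, uniformly on each cap,
$$e^{s_0}\,d\omega=(1+o(1))\,\mu_{\rm centre}\,N\big(0,(B\mathsf H/2)^{-1}\big).\tag{4.11}$$
Here $\mu_{\rm centre}$ is $e^{s_0({\rm centre})}(\det\mathsf H)^{-1/2}$ times a constant common to all caps. The normal law gives its cap probability $1-o(1)$.

The sign changes $x_i\mapsto\sigma_ix_i$, $y_{ij}\mapsto\sigma_i\sigma_jy_{ij}$ preserve $\Phi$. So $\mu_{\rm centre}$ has one value $\mu$ at all solutions of $\mathsf F$, and is at most $e^{-p}\mu$ at the other $\omega_\sigma$. Choose $\theta_*$ so that the value at the pole is
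$$\mu_*=M_0\Lambda\mu.$$
This choice is computable from $(\mathsf F,\Lambda)$ without knowledge of $j$, and $|\theta_*|=O(p^2)$. Outside the caps, Lemma 4.10 gives $s_0\le B/2-p^5$. Thus the pole cap and the solution caps carry all but a fraction $e^{-cp}$ of the mass of $e^{s_0}$.

Next define
$$T_m(t)=c_m\int_0^tu^{\gamma_m-1}(1-u)^{\lceil\gamma_m/2\rceil-1}du,\qquad T_\infty(t)=1\{t>1/2\},$$
with $c_m$ chosen so that $T_m(1)=1$. The degree of $T_m$ is $\lceil3\gamma_m/2\rceil-1\le m$. We have $|t|\le r_0$ on the caps at the $\omega_\sigma$, and $1-t\le r_0^2$ on the pole cap. So on all caps
$$|T_m-T_\infty|\le Cr_0^{\gamma_m}.\tag{4.12}$$
Let $f_j^{(m)}\propto\exp(s_0+\theta_jT_m)$. For finite $m$ the exponent has degree at most $m$ and supremum norm at most $B$, so $f_j^{(m)}\in\mathcal F_m(B,0)$. Tilting a density by a bounded function $v$ gives a divergence of at most $CEv^2$. Hence (4.12) yields
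$$D\big(f_j^{(m')}\,\big\|\,f_j^{(m)}\big)\lesssim\varepsilon^2B^{-\gamma_m}\qquad(m<m'\le\infty).\tag{4.13}$$

Let $m^*$ be the smallest $m\in\{3,\dots,m_0\}$ with $\delta_m\le1/n$, and let $m^*=\infty$ if there is none. Put $f_j=f_j^{(m^*)}$. For $m<m^*$ we have $r_n\le2B^{\gamma_m}\delta_m$. If $m^*$ is finite, we also have $r_n\le2B^{\gamma_{m^*}}/n$. So for $C_2$ large, (4.13) gives
$$f_j\in\mathcal F,\qquad nD\big(f_j^{(\infty)}\,\big\|\,f_j\big)\to0.\tag{4.14}$$

**Simulating the data.** Given $(\mathsf F,\Lambda)$ and uniform solutions, we can sample from $f_j^{(\infty)}$ without knowing $j$. With probability $1/2$ choose the centre $\omega_*$, and otherwise choose $\omega_\sigma$ for a fresh solution $\sigma$. Draw a point from the normal law in (4.11), and reject it if it falls outside the cap. Otherwise accept it with probability equal to the density of $e^{s_0}d\omega/(2\mu_{\rm centre})$ relative to that normal law. By (4.11) this probability is $1/2+o(1)$.

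The density of an accepted point is proportional to $e^{s_0}/\mu_*$ on the pole cap. On the solution caps it is proportional to
$$\frac{e^{s_0}}{M_j\Lambda\mu}=\frac{e^{s_0-\theta_j}}{\mu_*}.$$
So it is $f_j^{(\infty)}$ conditioned on these caps, an event of probability $1-e^{-cp}$. Finite precision adds an exponentially small error. By (4.14), $n$ simulated points have the law of a sample from $f_j$, up to $o(1)$ in total variation.

**Recovering $j$.** Suppose that, for some $c'>0$ and infinitely many $p$, a polynomial-time estimator achieves $D(f\|\tilde f)<\varepsilon^2/p$ with probability at least $c'$ for every $f\in\mathcal F$. Run it on the simulated sample and obtain $\phi$. Simulate two more points, $X$ in the pole cap and $X'$ in the solution caps. Each of these two regions has probability $1/2+o(1)$, so $X$ and $X'$ have densities at most $Cf_j$. Compute
$$\hat\theta=\log\phi(X)-\log\phi(X')-s_0(X)+s_0(X').$$
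Then
$$\hat\theta=\theta_j\{T_{m^*}(X)-T_{m^*}(X')\}+\log\frac{\tilde f}{f_j}(X)-\log\frac{\tilde f}{f_j}(X').$$
By (4.12), the first term is $\theta_j+o(\varepsilon)$. If the estimator succeeds, then $H^2(f_j,\tilde f)<\varepsilon^2/p$, so the set where $|\log(\tilde f/f_j)|>\varepsilon/20$ has $f_j$-probability $O(1/p)$.

Hence $|\hat\theta-\theta_j|<\varepsilon/4$ with probability at least $c'-o(1)$, and this identifies $j$. But by Lemma 4.9(b), a polynomial-size circuit identifies a uniformly chosen $j$ with probability at most $1/p+o(1)$. This is a contradiction. Since $r_n\lesssim\varepsilon^2/p$, the theorem follows. ∎

### 4.4. Proof of Theorem 3.4

Let $t=\omega_1$, $s=Bt^2$ and $j=\lceil m/2\rceil$. In this subsection $\nabla$ and $\Delta$ are the spherical gradient and Laplacian, and expectations are under $f$. Put $\mathcal Lv=\Delta v+\nabla s\cdot\nabla v$.

The score matching estimate solves $\sum_i(\Delta v+\nabla\hat s\cdot\nabla v)(X_i)=0$ for all $v\in\mathcal S_m$. By the central limit theorem, $\sqrt n(\hat s-s)$ converges in law, modulo constants, to a Gaussian element $\mathcal Z$ of $\mathcal S_m$. For each $v$, the variable $\int f\,\nabla\mathcal Z\cdot\nabla v$ has mean zero and variance $E(\mathcal Lv)^2$. Moreover, $nD(f\|f_{\rm sm})$ converges in law to $\mathrm{Var}_f(\mathcal Z)/2$.

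Let $h(t)$ be the multiple of $\int_0^t(1-u^2)^{j-1}du$ with $h(1)=1$. It has degree $2j-1\le m$. Let $\chi(t)$ be a fixed smooth function equal to $\operatorname{sgn}t$ for $|t|\ge1/2$. Then $|h-\chi|\le C(1-t^2)^j$. By (4.1),
$$e^{-B(1-t^2)}\le f\le e^{p^2-B(1-t^2)}.\tag{4.15}$$
It follows that $E(h-\chi)^2\lesssim B^{-2j}$ and $\mathrm{Var}_f(h)\to1$.

Let $g\in\mathcal S_m$ solve $E(\nabla g\cdot\nabla v)=\mathrm{Cov}_f(h,v)$ for all $v\in\mathcal S_m$. By uniqueness and rotational symmetry, $g$ is a polynomial in $t$. Restricting to $0.95\le t\le0.99$ and using (4.15),
$$e^{-B/10-Cp}\max|g'|^2\le E|\nabla g|^2=\mathrm{Cov}_f(h,g)\le C\max|g'|.$$
So $\max|g'|\le e^{B/10+Cp}$. Since $\nabla\chi$ vanishes for $|t|\ge1/2$, (4.15) now gives $E(\nabla\chi\cdot\nabla g)\to0$. Integration by parts yields
$$\mathrm{Var}_f(h)=E(\nabla h\cdot\nabla g)=-E\{(h-\chi)\mathcal Lg\}+o(1).$$
By the Cauchy-Schwarz inequality, $B^{2j}\lesssim E(\mathcal Lg)^2$.

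Finally, $\mathrm{Var}_f(\mathcal Z)\ge\mathrm{Cov}_f(h,\mathcal Z)^2/\mathrm{Var}_f(h)$, and $\mathrm{Cov}_f(h,\mathcal Z)$ is a centred normal variable with variance $E(\mathcal Lg)^2$. The theorem follows. ∎
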